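\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{A Square-Root Law for the Normalized Softmax Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Face verification networks are trained with a softmax loss on the cosines between a $d$-dimensional feature and one agent vector per class. On a fixed training set, free features and a growing scale drive this loss to zero. We ask how small it can be on fresh images when the network, the agents and the scale are all unrestricted. In the Gaussian identity model with signal-to-noise ratio $t$, let $V$ be the largest possible improvement over the chance-level loss. For $d\ge3$ and large $t$ we prove
\[
c\,d\sqrt t\ \le\ V\ \le\ C\,d^{5/2}\sqrt t\;4^{\log^*(dt)},
\]
where $\log^*$ is the iterated logarithm. Thus $V=t^{1/2+o(1)}$ in every fixed dimension, whereas linear features give at most $\frac d2\log(1+t)$. Reaching this order requires an exponentially large scale. The gain is also unavailable at test time: at low false reject rates, comparing two features by their cosine gives a false accept exponent that is only logarithmic in $t$, for every network.
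\end{abstract}

\maketitle

\section{Introduction}

A face verification system maps each image to a unit vector and accepts a pair of images when their cosine is large. The map is usually trained by classification. In the NormFace method of Wang, Xiang, Cheng and Yuille \cite{normface}, every class has a unit vector called its \emph{agent}. The cosines between a feature and all agents are multiplied by a learned scale $s$ and passed to a softmax. The purpose is to train with the same similarity that is used for testing.

Wang \emph{et al.} showed that for $n$ balanced classes, with features equal to their agents, the loss is at least $\log(1+(n-1)e^{-sn/(n-1)})$. They noted that this bound ignores the feature dimension $d$ and suggested taking it into account. If the features of the training images are free variables, however, no positive bound survives as $s\to\infty$, because any number of classes fits on a circle. A limit imposed by the dimension at every scale has to come from the variation between images of one person.

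We study this limit in the Gaussian identity model that underlies PLDA and Joint Bayesian verification \cite{ioffe,chen}. Its main parameter is the ratio $t$ of between-identity to within-identity variance. We address three questions:

\begin{enumerate}
\item How small can the normalized softmax loss be in dimension $d$, over all networks, agents and scales?
\item What scale does a nearly optimal model need?
\item Can the cosine between two features achieve at test time what the cosine between a feature and an agent achieves in training?
\end{enumerate}

Since the data are Gaussian, one might expect a linear projection to be best. That would improve on the chance-level loss by at most $\frac d2\log(1+t)$. In Section \ref{sec:law} we show that the true improvement grows like $\sqrt t$. The main work is the upper bound, which holds for all measurable networks and does not depend on the input dimension. Section \ref{sec:scale} answers the second question: the scale must be exponential in $\sqrt t$. Section \ref{sec:pairs} answers the third in the negative. Table \ref{tab:summary} collects the results.

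\begin{table}[h]
\caption{Growth in the signal-to-noise ratio $t$}
\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
Comparison & Quantity & Best value\\
\midrule
linear feature, agent & loss improvement & $\le\frac d2\log(1+t)$\\
any feature, agent & loss improvement & $t^{1/2+o(1)}$, $d$ fixed\\
any feature, agent & $\log(1/\mathrm{FAR})$ & $\ge c\,d\sqrt t$\\
any feature, feature & $\log(1/\mathrm{FAR})$ & $\le\frac d2\log t+O(d)$\\
\bottomrule
\end{tabular}

\smallskip
FAR is the false accept rate. In the last two rows $d\ge C\log t$ and the false reject rate is at most $1/(8+8t)$.
\end{table}

\section{Related Works}

\noindent\textbf{Normalized Softmax with Free Features.} Lu and Steinerberger \cite{lu}, Jiang \emph{et al.} \cite{jiang} and Alcala \emph{et al.} \cite{alcala} study minimizers when there are more classes than dimensions. In these models the features are free and there is no image noise. Yang \emph{et al.} \cite{yang} identified the rank of the logits as a bottleneck for softmax models. Our theorem measures that bottleneck in nats.

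\noindent\textbf{Contrastive Learning.} Our objective is the many-class limit considered by Wang and Isola \cite{isola}, with different maps on the two sides. Baptista, Stuart and Tran \cite{baptista} solve it for Gaussian data and linear encoders by low-rank approximation. Li \emph{et al.} \cite{li} bound the approximation error by spectral truncation. For one shared nonlinear encoder, Betser \emph{et al.} \cite{betser} bound alignment by the maximal correlation, and Klindt, LeCun and Balestriero \cite{klindt} show that alignment under a Gaussianity constraint forces linearity. We show that with free agents and large $t$, linear features are exponentially suboptimal, and we determine the correct exponent.

\noindent\textbf{Capacity and Hashing.} Gong, Boddeti and Jain \cite{gong} estimate how many identities a given face representation can resolve. Neyshabur \emph{et al.} \cite{neyshabur} show that asymmetric binary codes can be much shorter than symmetric ones. Our construction combines Voronoi hashing (see \cite{andoni}) with Forney's idea of decoding with erasures \cite{forney}. Proposition 4 is a spectral gap argument in the spirit of lower bounds for locality-sensitive hashing \cite{owz}.

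\noindent\textbf{Stable Selection.} The upper bound borrows from differential privacy and metric geometry. Lemma 2 adapts the common-prefix recursion for the interior point problem of Bun \emph{et al.} \cite{bun}. Treating one coordinate at a time follows Beimel \emph{et al.} \cite{beimel}. The rounding of triangular matrices is inspired by the finite Nagata dimension of homogeneous Hadamard manifolds \cite{lang}.

\section{The Loss on Fresh Images}
\label{sec:law}

In this section we define the model, state the main theorem, and explain its two halves. Logarithms are natural, except that $\log^*$ counts iterations of $\log_2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Model Definition}

Let $\gamma$ be the standard Gaussian measure on $\R^D$. An identity is a vector $Y\sim\gamma$, and an image of it is
\begin{equation}
X=\rho Y+\sqrt{1-\rho^2}\,Z,\qquad t=\frac{\rho^2}{1-\rho^2},
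\label{eq:model}
\end{equation}
where $0<\rho<1$ and $Z\sim\gamma$ is independent of $Y$. Given $X=x$, the identity has law $P_x=N(\rho x,(1-\rho^2)I)$.

A network $f$ and an agent assignment $w$ are arbitrary Borel maps from $\R^D$ to the unit sphere of $\R^d$. Any invertible rendering of $X$ into pixels can be absorbed into $f$. For a scale $s>0$, put
\begin{equation}
S(x,y)=s\langle f(x),w(y)\rangle-\log\int e^{s\langle f(x),w(y')\rangle}\,d\gamma(y')
\label{eq:score}
\end{equation}
and $\I(f,w,s)=\E\,S(X,Y)$.

The quantity $\I$ is the improvement over the chance-level loss $\log n$, in two senses. If $n$ identities are drawn from $\gamma$, the law of large numbers shows that the expected normalized softmax loss is $\log n-\I+o(1)$ as $n\to\infty$. If instead the classes are $n$ sets of equal measure that partition the identity space, each with its own agent, the expected loss is exactly $\log n-\I$. We therefore study
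\[
V(d,t)=\sup_{D,f,w,s}\I(f,w,s).
\]

If $f$ depends on $d$ linear measurements $AX$, then $\I$ is at most the mutual information $I(AX;Y)\le\frac d2\log(1+t)$. For a general $f$ this argument gives only $\frac D2\log(1+t)$, which is unbounded in $D$.

\vspace{2mm}
\noindent\textbf{Theorem 1.} (Square-Root Law) \emph{For all $d\ge3$ and $t\ge48^2$,}
\[
\frac{d\sqrt t}{1024}\ \le\ V(d,t)\ \le\ C\,d^{5/2}\sqrt t\;4^{\log^*(dt)}.
\]
\vspace{1mm}

The factor $4^{\log^*t}$ grows more slowly than any fixed iterate of the logarithm. The theorem follows from Propositions 1 and 2 below.

\subsection{Reaching the Square Root}

The following intuition explains the exponent. Cut the identity space into $e^R$ cells and place their agents on a circle. The cells can be chosen so that most images lie at distance about $R^{-1/2}$ from the boundary of their cell. For such an image, the identity is in a different cell with probability about $e^{-ct/R}$. Separating neighbouring agents needs a scale of about $e^{2R}$, and this is also the cost of a mistake. Mistakes are therefore affordable as long as $R\le c\sqrt t$.

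Images close to a boundary must make no prediction. The network arranges this by moving the feature into a direction orthogonal to that circle. Using about $d/2$ circles gives the following result.

\vspace{2mm}
\noindent\textbf{Proposition 1.} (Construction) \emph{Let $d\ge3$, $t\ge48^2$, $D\ge d\sqrt t$ and $k=2^{\lfloor\sqrt t/16\rfloor}$. There are $f,w,s$ with $\I\ge d\sqrt t/1024$. Moreover, a fixed threshold on $\langle f(x),w(y)\rangle$ rejects the true identity with probability at most $e^{-d/72}+2/k$, and accepts an independent identity with probability at most $(2e/k)^{d/8}$.}
\vspace{2mm}

Appendix \ref{sec:proof1} contains the proof.

\subsection{A Bound for Every Network and Scale}

The score (\ref{eq:score}) has the form $\langle\ell(x),v(y)\rangle$ with $v=(w,1)\in\R^{d+1}$. The upper bound uses only this rank restriction, so it also covers bounded unnormalized features and bias terms.

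\vspace{2mm}
\noindent\textbf{Proposition 2.} (Loss Bound with Dimension) \emph{Let $q\ge2$ and $t\ge1$. Let $\ell,v:\R^D\to\R^q$ be bounded Borel maps such that $S(x,y)=\langle\ell(x),v(y)\rangle$ satisfies $\int e^{S(x,y)}d\gamma(y)\le1$ for all $x$. Then}
\[
\E\,S(X,Y)\le C\,q^{5/2}\sqrt t\;4^{\log^*(qt)}.
\]
\vspace{1mm}

Appendix \ref{sec:proof2} contains the proof. The difficulty is that agents may carry information at arbitrarily fine resolutions, in directions that depend on the image. Quantizing them on one fixed grid gives no bound.

We instead attach to each image a chain of convex bodies that describe where its agent is likely to lie. Nearby images have interlacing chains. We then fit a parallelepiped into each chain so that only a few different ones occur in any ball of radius $\eta$. Gaussian isoperimetry turns this local count into a global one: about $\exp(O_q(\eta^{-2}))$ parallelepipeds serve almost all images. Each can be cut into about $\exp(O_q(t\eta^2))$ cells on which the score is nearly constant. The two counts balance at $\eta\approx t^{-1/4}$.

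The proof uses the model only through the law of $X$ and the shift inequality (\ref{eq:shift}). It therefore applies to Gaussian models with arbitrary covariances, with $t$ the largest signal-to-noise ratio over all directions.

\section{Agents and Pairs}

\subsection{The Necessary Scale}
\label{sec:scale}

Wang \emph{et al.} bound the error of replacing a sample by its agent using the mean squared distance between them \cite[Proposition 3]{normface}. In our model this distortion is $\delta=\E\|f(X)-w(Y)\|^2\le4$. It also limits the loss.

\vspace{2mm}
\noindent\textbf{Proposition 3.} \emph{For all $f,w,s$,}
\[
\I(f,w,s)\le d+d\log\Big(1+\frac{(1+t)s\delta}{d}\Big).
\]
\vspace{1mm}

Appendix \ref{sec:proof3} contains the proof. By Theorem 1, for large $t$ every model with $\I\ge V(d,t)/2$ satisfies $s\delta\ge d\,e^{c\sqrt t}$. Its scale is exponentially large. In addition, its distortion exceeds $1/s$, the squared distance at which a softmax separates neighbouring agents, by an exponential factor.

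\subsection{Verification by Cosine}
\label{sec:pairs}

At test time two features are compared. Let $X'$ be a second image of the identity $Y$, with independent noise, and let $X''$ be an image of an independent identity. A cosine threshold on unit vectors is a distance threshold $r$. Its false reject rate is $\Pr(\|f(X)-f(X')\|>r)$ and its false accept rate is $\Pr(\|f(X)-f(X'')\|\le r)$.

\vspace{2mm}
\noindent\textbf{Proposition 4.} \emph{Let $f:\R^D\to\R^d$ be any Borel map and let $r\ge0$. If the false reject rate is at most $1/(8+8t)$, then the false accept rate is at least $\frac14(13\sqrt{1+t})^{-d}$.}
\vspace{2mm}

Appendix \ref{sec:proof4} contains the proof. For large $t$ and $d\ge C\log t$, the feature--agent test of Proposition 1 meets the same false reject requirement with false accept rate at most $e^{-cd\sqrt t}$. Thus two tests that both threshold a cosine in dimension $d$ have exponents per dimension of at least $c\sqrt t$ and at most $\frac12\log t+C$.

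This gap does not depend on the agent seeing the clean identity. The pair $(X,X')$ also follows (\ref{eq:model}), with parameter $t^2/(2t+1)$. Hence Proposition 1 still applies when $w$ is a second network evaluated on one enrolled image. The logarithmic limit comes from using the same map on both sides.

\section{Conclusion and Future Work}

In the Gaussian identity model and in any fixed dimension $d\ge3$, the normalized softmax loss can fall $t^{1/2+o(1)}$ below chance and no further. Reaching this order takes nonlinear features and an exponentially large scale. A cosine test between two features cannot match it at low false reject rates, so normalization alone does not make training and testing equivalent.

The exponent of $t$ is sharp, but we have not determined the dependence on $d$. We conjecture that $V(d,t)$ is of order $d\sqrt t$, without the iterated logarithm. Our constants are not optimized, and the separation from linear features is proved only at very large $t$. Finally, the results concern the global optimum over all networks. Whether gradient training with a learned scale finds such solutions remains open.

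\clearpage
\section{Appendix}

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The ball $B(x,r)$ is open, and $B(x,0)=\{x\}$. We use the following standard facts. For $a\ge0$,
\begin{equation}
\tfrac14e^{-a^2}\le\Phi(-a)\le e^{-a^2/2}.
\label{eq:tail}
\end{equation}
The left inequality is Cauchy--Schwarz applied to the identity $\frac12=\int_a^\infty e^{au-a^2/2}\varphi(u)du$. By the Neyman--Pearson lemma, every Borel set $E$ satisfies
\begin{equation}
P_{x'}(E)\le\Phi(-a)\ \Longrightarrow\ P_x(E)\le\Phi\big(-a+\sqrt t\,\|x-x'\|\big).
\label{eq:shift}
\end{equation}
The Gaussian isoperimetric inequality \cite{borell} says that if $\gamma(E)=\Phi(-a)$, then the $\eta$-neighbourhood of $E$ has measure at least $\Phi(\eta-a)$. Gebelein's inequality \cite{gebelein} says that square-integrable functions of two jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\ge0$, have correlation at most $\varrho$. It extends to Hilbert-valued functions by summing over coordinates.

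\subsection{Proof of Proposition 1}
\label{sec:proof1}

\noindent\textbf{One block.} Let $b=\lfloor\sqrt t/16\rfloor\ge3$, so that $k=2^b$. By the Gilbert--Varshamov bound there is a binary linear code of length $6b$, dimension $b$ and relative distance at least $1/4$. Write its words as unit vectors $u_1,\dots,u_k\in\{\pm(6b)^{-1/2}\}^{6b}$. Then $\|u_i-u_j\|\ge1$ for $i\ne j$.

For $y\in\R^{6b}$ let $\chi(y)=\arg\max_j\langle u_j,y\rangle$, with ties broken by index, and let $C_j=\chi^{-1}(j)$. Sign changes by codewords permute these cells transitively up to null sets, so each has measure $1/k$.

Put $\eta=1/(4\sqrt{\log k})$. Call $x$ \emph{safe} if $x\in C_j+\eta u_j$ for some $j$. In that case, for every $i\ne j$,
\[
\langle u_j-u_i,x\rangle\ge\tfrac\eta2\|u_j-u_i\|^2\ge\tfrac\eta2\|u_j-u_i\|.
\]
In particular $\chi(x)=j$, so the shifted cells are disjoint. Since $t\ge256b^2\ge512\log^2k$, a union bound gives
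\begin{equation}
P_x\big(\chi(Y)\ne\chi(x)\big)\le k\,e^{-t\eta^2/8}\le k^{-3}
\label{eq:mistake}
\end{equation}
for safe $x$. By a change of variables and Jensen's inequality, the safe set has measure
\[
\E\,e^{-\eta\max_j\langle u_j,Y\rangle-\eta^2/2}\ge e^{-\eta\sqrt{2\log k}-\eta^2/2}\ge\tfrac23.
\]

\noindent\textbf{The model.} Let $m=\lfloor(d-1)/2\rfloor\ge d/4$ and $m'=\lceil m/2\rceil\ge d/8$. As $6bm\le D$, we can take $m$ disjoint blocks of $6b$ coordinates, with hashes $\chi_1,\dots,\chi_m$. Regard $\mathbb C^m$ as the first $2m$ coordinates of $\R^d$, put $\omega=e^{2\pi i/k}$, and define
\[
w(y)=m^{-1/2}\big(\omega^{\chi_j(y)}\big)_{j\le m}.
\]
Call $x$ \emph{active} if at least $m'$ of its blocks are safe, and let $J(x)$ consist of the first $m'$ such blocks. For active $x$ define
\[
f(x)=(m')^{-1/2}\big(\omega^{\chi_j(x)}\mathbf 1_{j\in J(x)}\big)_{j\le m}.
\]
Otherwise let $f(x)$ be the last coordinate vector of $\R^d$, so that $S(x,\cdot)=0$. The blocks are independent. Hence $X$ is active with probability at least $1/2$, and by Hoeffding's inequality also with probability at least $1-e^{-m/18}$.

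\noindent\textbf{The loss.} Take $s=k^2\sqrt{mm'}$. For active $x$ we have $s\langle f(x),w(y)\rangle=k^2m'-\Delta(x,y)$, where
\[
\Delta(x,y)=k^2\sum_{j\in J(x)}\Big(1-\cos\frac{2\pi(\chi_j(x)-\chi_j(y))}{k}\Big).
\]
For integers $|a|\le k/2$ we have $k^2(1-\cos(2\pi a/k))\ge8a^2$, and $\sum_{a\in\mathbb Z}e^{-8a^2}\le2$. Together with (\ref{eq:mistake}), this gives
\begin{equation}
\int e^{-\Delta(x,y)}d\gamma(y)\le\Big(\frac2k\Big)^{m'},\qquad
\int\Delta(x,y)\,dP_x(y)\le\frac{2m'}k.
\label{eq:two}
\end{equation}
For $b\ge3$ we have $\log(k/2)-2/k\ge b/3\ge\sqrt t/64$. Therefore
\[
\I\ge\frac{m'}2\Big(\log\frac k2-\frac2k\Big)\ge\frac{d\sqrt t}{1024}.
\]

\noindent\textbf{The test.} Accept when $s\langle f(x),w(y)\rangle\ge(k^2-1)m'$. This happens exactly when $x$ is active and $\Delta(x,y)\le m'$. Apply Markov's inequality to the two bounds in (\ref{eq:two}). The false accept rate is at most $(2e/k)^{m'}$ and the false reject rate is at most $e^{-m/18}+2/k$. Since $k\ge8>2e$, the stated bounds follow. \hfill$\square$

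\subsection{Proof of Proposition 2}
\label{sec:proof2}

We first prove three lemmas. In all of them $0<\eta\le1$.

\vspace{2mm}
\noindent\textbf{Lemma 1.} \emph{Let $a\ge0$. Consider a finite family of Borel sets, each of measure at most $e^{-a^2-2}$, such that every ball of radius $\eta$ meets at most $m$ of them. Their union has measure at most $m\,e^{1-\eta a}$.}

\noindent\textbf{Proof:} By (\ref{eq:tail}), a non-null member $E$ has $\gamma(E)=\Phi(-a')$ with $a'\ge a$. Its $\eta$-neighbourhood has measure at least
\[
\Phi(\eta-a')=\int_{a'}^\infty e^{\eta u-\eta^2/2}\varphi(u)\,du\ge e^{\eta a-1}\gamma(E).
\]
Every point lies in at most $m$ of these neighbourhoods, so their measures sum to at most $m$. \hfill$\square$

\vspace{2mm}
For a real function $g$ with finitely many values, let $[g](x,r)$ be the smallest interval containing $g(B(x,r))$. Define
\[
N_0=3,\qquad N_h=2^{N_{h-1}-1},\qquad r_h=(2^h-1)\eta.
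\]
By induction, $N_h-2$ is at least a tower of $h$ twos.

\vspace{2mm}
\noindent\textbf{Lemma 2.} \emph{For every Borel $g:\R^D\to\{0,\dots,N_h-1\}$ there is an integer-valued Borel function $\sigma$, with $\sigma(x)\in[g](x,r_h)$ for all $x$, that takes at most $3^{h+1}$ values on each ball of radius $\eta$.}

\noindent\textbf{Proof:} For $h=0$ take $\sigma=g$. For $h\ge1$, write the values of $g$ with $L=N_{h-1}-1$ binary digits. Let $J_r(x)\in\{0,\dots,L\}$ be the length of the longest prefix shared by all values of $g$ on $B(x,r)$. For $r>0$ its superlevel sets are closed, so it is Borel.

Apply the induction hypothesis to $J_{r_{h-1}+\eta}$, and call the resulting function $\tau$. For $x'\in B(x,r_{h-1})$ we have
\[
B(x,\eta)\subset B(x',r_{h-1}+\eta)\subset B(x,r_h).
\]
Hence $J_{r_h}(x)\le\tau(x)\le J_\eta(x)$.

Let $Q(x)$ be the block of integers that share their first $\tau(x)$ digits with $g(x)$. There are three cases.
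\begin{itemize}
\item If $\tau(x)=L$, then $Q(x)=\{g(x)\}$.
\item If $\tau(x)>J_{r_h}(x)$, then $[g](x,r_h)$ meets $Q(x)$ and extends beyond it, so it contains an endpoint of $Q(x)$.
\item If $\tau(x)=J_{r_h}(x)<L$, then $[g](x,r_h)$ meets both halves of $Q(x)$, so it contains the last element of the lower half.
\end{itemize}
Thus $[g](x,r_h)$ contains one of at most three points determined by $Q(x)$. Let $\sigma(x)$ be the least such point.

If $x\in B(x_0,\eta)$, then $g(x_0)\in Q(x)$, because $\tau(x)\le J_\eta(x)$. So on this ball $Q(x)$ is determined by $\tau(x)$, and $\sigma$ takes at most $3\cdot3^h$ values. \hfill$\square$

\vspace{2mm}
The next lemma is the main step. It assumes no bound on the size or eccentricity of the bodies.

\vspace{2mm}
\noindent\textbf{Lemma 3.} \emph{Let $q\ge2$, $k\ge1$ and $h\ge1$ satisfy}
\begin{equation}
\log N_h\ge(k+\log q)^2/\eta^2+2.
\label{eq:height}
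\end{equation}
\emph{For $x\in\R^D$ and $0\le i\le3q$, let $K_i(x)\subset\R^q$ be an origin-symmetric convex body. Assume that each $K_i$ takes finitely many values, on Borel sets, and that}
\begin{equation}
K_i(x)\subset K_{i+1}(x')\quad\text{whenever }\|x-x'\|<2^h\eta.
\label{eq:nest}
\end{equation}
\emph{Then there are a set $\mathcal A$ of invertible matrices and a number $M\ge1$ with}
\[
\log|\mathcal A|\le C(qh+k)^2/\eta^2,\qquad\log M\le Cq(k+\log q),
\]
\emph{such that for all $x$ outside a set of measure at most $7e^{-k}$, some $A\in\mathcal A$ satisfies}
\[
K_0(x)\subset A[-1,1]^q\subset MK_{3q}(x).
\]

\noindent\textbf{Proof:} Let $E_j$ be the subspace of vectors whose first $j-1$ coordinates vanish, so that $E_{q+1}=\{0\}$. For a body $K$ put $p_j(K)=\max\{u_j:u\in K\cap E_j\}>0$. This is monotone in $K$.

\emph{Step 1: diagonal entries.} Fix $j\le q$ and let $g(x)=p_j(K_{3j-2}(x))$. For $0<i<N_h$ let $z_i$ be the $i/N_h$-quantile of $g(X)$, and put $z_0=-\infty$ and $z_{N_h}=\infty$. Each open interval $(z_i,z_{i+1})$ contains $g(X)$ with probability at most $1/N_h$.

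Discard the sets $\{x:g(B(x,\eta))\subset(z_i,z_{i+1})\}$. Each has measure at most $1/N_h$. A ball of radius $\eta$ meets at most one of them, since the value of $g$ at its centre determines $i$. By (\ref{eq:height}) and Lemma 1, their union has measure at most $e^{1-k}/q$.

Apply Lemma 2 to the function $x\mapsto\#\{0<i<N_h:z_i\le g(x)\}$. It gives an index $i=i(x)$ such that $[g](x,r_h)$ meets $[z_i,z_{i+1}]$. If $x$ was not discarded, this interval is not contained in $(z_i,z_{i+1})$, because $r_h\ge\eta$. It therefore contains $z_i$ or $z_{i+1}$. Let $\sigma_j(x)$ be the least of these that it contains. By (\ref{eq:nest}),
\begin{equation}
p_j(K_{3j-3}(x))\le\sigma_j(x)\le p_j(K_{3j-1}(x)).
\label{eq:pivot}
\end{equation}

Doing this for every $j$ discards measure at most $e^{1-k}$. On the remaining points of any ball of radius $\eta$, the vector $\sigma=(\sigma_1,\dots,\sigma_q)$ takes at most $m=(2\cdot3^{h+1})^q$ values.

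\emph{Step 2: a triangular basis.} By (\ref{eq:pivot}) there is $b_j(x)\in K_{3j-1}(x)\cap E_j$ with $j$-th coordinate $\sigma_j(x)$. Choose it as a function of $K_{3j-1}(x)$ and $\sigma_j(x)$. Let $T(x)$ be the lower triangular matrix with columns $b_j(x)$. We claim that every $u\in K_{3j-3}(x)\cap E_j$ can be written as
\begin{equation}
u=\sum_{i\ge j}c_ib_i(x),\qquad|c_i|\le2^{i-j}.
\label{eq:reduce}
\end{equation}
Indeed, $c_j=u_j/\sigma_j(x)$ has modulus at most $1$ by (\ref{eq:pivot}), and $u-c_jb_j(x)\in2K_{3j}(x)\cap E_{j+1}$. The claim follows by downward induction on $j$.

Now suppose that $\|x-x'\|<2\eta$ and $\sigma(x)=\sigma(x')$. By (\ref{eq:nest}), the difference $b_j(x')-b_j(x)$ lies in $2K_{3j}(x)\cap E_{j+1}$. Applying (\ref{eq:reduce}) with $j+1$ gives
\begin{equation}
T(x')=T(x)N,\qquad|N_{ij}|\le2^{i-j}\quad(i>j),
\label{eq:near}
\end{equation}
where $N$ is lower triangular with unit diagonal.

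\emph{Step 3: rounding the basis.} Let $\mathcal U$ be the group of lower triangular matrices with unit diagonal. Let $\mathcal F\subset\mathcal U$ consist of those whose entries below the diagonal lie in $[0,1)$. By integer row operations, every element of $\mathcal U$ is uniquely a product $\Gamma F$ with $\Gamma\in\mathcal U$ integral and $F\in\mathcal F$.

Left and right multiplications in $\mathcal U$ preserve Lebesgue measure on the entries, and $\mathcal FG$ is again a fundamental domain for every $G\in\mathcal U$. So if $H$ is uniform on $\mathcal F$, the $\mathcal F$-factor of $HG$ is also uniform on $\mathcal F$.

Put $\theta=4q^2e^k$ and $\Theta=\operatorname{diag}(\theta,\theta^2,\dots,\theta^q)$. Write
\[
T(x)\Theta=\Sigma(x)G(x),\qquad HG(x)=\Gamma(x)F(x),
\]
where $\Sigma(x)=\operatorname{diag}(\theta^j\sigma_j(x))$ and $G(x)\in\mathcal U$. Discard $x$ if some entry of $F(x)$ below the diagonal lies outside $(4/\theta,1-4/\theta)$. For each $x$ this has probability at most $4q^2/\theta=e^{-k}$ over $H$. Fix an $H$ for which the measure discarded in this step is at most $e^{-k}$.

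Let $x,x'$ be remaining points with $\|x-x'\|<2\eta$ and $\sigma(x)=\sigma(x')$. By (\ref{eq:near}),
\[
HG(x')=\Gamma(x)F(x)\widetilde N,\qquad\widetilde N=\Theta^{-1}N\Theta,
\]
and $|\widetilde N_{ij}|\le(2/\theta)^{i-j}$. Each entry of $F(x)\widetilde N-F(x)$ has modulus at most $\sum_{l\ge1}(2/\theta)^l\le4/\theta$. Hence $F(x)\widetilde N\in\mathcal F$, and uniqueness gives $\Gamma(x')=\Gamma(x)$.

\emph{Step 4: counting.} Partition the remaining points according to the label $(\sigma(x),\Gamma(x))$. By Steps 1 and 3, each ball of radius $\eta$ meets at most $m$ parts. Put $a=(k+\log m)/\eta$ and discard the parts of measure at most $e^{-a^2-2}$. By Lemma 1 this removes measure at most $e^{1-k}$. At most $e^{a^2+2}$ labels survive, and the total discarded measure is at most $(2e+1)e^{-k}\le7e^{-k}$.

To a surviving label assign the matrix $A=q\,\Sigma H^{-1}\Gamma$. Any $x$ with this label satisfies $AF(x)=q\,T(x)\Theta$. By (\ref{eq:reduce}) with $j=1$,
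\[
K_0(x)\subset T(x)\Theta[-1,1]^q=q^{-1}AF(x)[-1,1]^q\subset A[-1,1]^q.
\]
Forward substitution gives $F(x)^{-1}[-1,1]^q\subset2^q[-1,1]^q$. Every $b_j(x)$ lies in $K_{3q}(x)$, so
\[
A[-1,1]^q\subset q2^q\,T(x)\Theta[-1,1]^q\subset q^2(2\theta)^qK_{3q}(x).
\]
Take $M=q^2(2\theta)^q$. \hfill$\square$

\vspace{2mm}
\noindent\textbf{Proof of the proposition:} By approximating $\ell$ uniformly from a finite subset of its own range, we may assume that its range $\mathcal R$ is finite. We may also replace $\ell(x)$ by $0$ wherever $\int S(x,y)dP_x(y)<0$. This preserves the hypothesis and does not decrease $\E S$. Writing $V_+=\E\max(S,0)<\infty$, we then have $\E|S|\le2V_+$.

Put $\eta=(qt)^{-1/4}$ and $\mu=q^{5/2}\sqrt t\,4^{\log^*(qt)}$. Fix $k\ge1$, and let $h\ge1$ be the least integer satisfying (\ref{eq:height}). Then $h\le\log^*\max(k,qt)+C$, so
\begin{equation}
4^h\le Ck\,4^{\log^*(qt)}.
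\label{eq:hbound}
\end{equation}

\emph{The bodies.} Define
\[
\alpha_i=\sqrt{2(k+\log q)}+i\,2^h\eta\sqrt t,\qquad
\kappa=\frac{(1+2V_+)e^k}{\Phi(-\alpha_{3q})}.
\]
For $0\le i\le3q$ let
\[
\mathcal R_i(x)=\big\{\lambda\in\mathcal R:\ P_x(|\langle\lambda,v\rangle|>\kappa)\le\Phi(-\alpha_i)\big\}.
\]
Let $K_i(x)$ be the set of $u\in\R^q$ such that $\|u\|\le1+\sup\|v\|$ and $|\langle\lambda,u\rangle|\le\kappa$ for all $\lambda\in\mathcal R_i(x)$. If $\|x-x'\|<2^h\eta$, then (\ref{eq:shift}) gives $\mathcal R_{i+1}(x')\subset\mathcal R_i(x)$. So (\ref{eq:nest}) holds, and Lemma 3 provides $\mathcal A$ and $M$.

\emph{Three likely events.}
\begin{enumerate}
\item[(a)] The conclusion of Lemma 3 holds at $X$, except with probability at most $7e^{-k}$.

\item[(b)] We have $\ell(X)\in\mathcal R_{3q}(X)$, except with probability at most $e^{-k}$. Indeed,
\[
\Pr(|S|>\kappa)\le2V_+/\kappa\le e^{-k}\Phi(-\alpha_{3q}),
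\]
and we apply Markov's inequality to the conditional probability given $X$.

\item[(c)] We have $v(Y)\in qK_0(X)$, except with probability at most $e^{-k}$. To see this, fix $x$ and choose from $\mathcal R_0(x)$ a basis of its span with maximal volume. By Cramer's rule, every element of $\mathcal R_0(x)$ has coefficients of modulus at most $1$ in this basis. With $P_x$-probability at least $1-q\Phi(-\alpha_0)\ge1-e^{-k}$, all basis elements $\lambda$ satisfy $|\langle\lambda,v\rangle|\le\kappa$. In that case $v\in qK_0(x)$.
\end{enumerate}

\emph{The cells.} For each $A\in\mathcal A$, cut $qA[-1,1]^q$ into $\lceil2qM\kappa\rceil^q$ equal parallelepipeds. Let $\mathcal N$ be the total number of these cells. By (\ref{eq:tail}),
\[
\log\kappa\le\log(1+2V_+)+C\big(k+\log q+q^24^h\eta^2t\big).
\]
Combine this with Lemma 3, the bound (\ref{eq:hbound}) and the identities $q^2/\eta^2=q^3\eta^2t=q^{5/2}\sqrt t$. We obtain
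\[
\log\mathcal N\le L_k:=Ck^3\mu+q\log(1+2V_+).
\]

Suppose that (a), (b) and (c) hold at $(x,y)$, and let $A$ be the matrix given by (a). By (a) and (c), the point $v(y)$ lies in a cell $Q$ of $A$. Any two points of $Q$ differ by a vector in
\[
(M\kappa)^{-1}A[-1,1]^q\subset\kappa^{-1}K_{3q}(x).
\]
By (b), the functional $\ell(x)$ therefore varies by at most $1$ on $Q$.

If also $S(x,y)\ge z$, then $S(x,\cdot)\ge z-1$ on $v^{-1}(Q)$. The hypothesis $\int e^{S(x,\cdot)}d\gamma\le1$ now forces $\gamma(v^{-1}(Q))\le e^{1-z}$. Since $Y\sim\gamma$, the probability that $v(Y)$ lies in any cell with this property is at most $\mathcal Ne^{1-z}$. Taking $z=L_k+k+1$ gives, for every $k\ge1$,
\[
\Pr\big(S(X,Y)\ge Ck^3\mu+q\log(1+2V_+)\big)\le10e^{-k}.
\]

Summing this tail bound over integers $k$ yields
\[
V_+\le C\mu+q\log(1+2V_+).
\]
Finally, $q\log(1+2V_+)\le q\sqrt{2V_+}\le V_+/2+q^2$. Hence $\E S\le V_+\le C\mu$. \hfill$\square$

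\vspace{1mm}
Taking $q=d+1$ gives the upper bound in Theorem 1.

\subsection{Proof of Proposition 3}
\label{sec:proof3}

Let $\sigma_f^2$ and $\sigma_w^2$ be the total variances of $f(X)$ and $w(Y)$. If $\sigma_f=0$, then $\I\le0$ by Jensen's inequality, so assume $\sigma_f>0$. By Gebelein's inequality,
\begin{equation}
\delta\ge\sigma_f^2+\sigma_w^2-2\rho\sigma_f\sigma_w\ge2(1-\rho)\sigma_f\sigma_w\ge\frac{\sigma_f\sigma_w}{1+t}.
\label{eq:dist}
\end{equation}

Let $U=w(Y)+\varepsilon\xi$, where $\xi\sim N(0,I_d/d)$ is independent of $(X,Y)$. Draw $\widetilde Y$ from the conditional law of $Y$ given $U$, using fresh randomness. Then $\widetilde Y\sim\gamma$. The Donsker--Varadhan inequality, data processing and the capacity of the Gaussian channel give
\[
\E S(X,\widetilde Y)\le I(X;\widetilde Y)\le I(Y;U)\le\frac d2\log\Big(1+\frac{\sigma_w^2}{\varepsilon^2}\Big).
\]

The vector $w(Y)-\E[w(Y)\mid U]$ has mean zero and mean square at most $\varepsilon^2$. Therefore
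\[
\I-\E S(X,\widetilde Y)=s\,\E\big\langle f(X),\,w(Y)-\E[w(Y)\mid U]\big\rangle\le s\sigma_f\varepsilon.
\]
Choosing $\varepsilon=d/(s\sigma_f)$ gives $\I\le d+d\log(1+s\sigma_f\sigma_w/d)$. Now apply (\ref{eq:dist}). \hfill$\square$

\subsection{Proof of Proposition 4}
\label{sec:proof4}

We may assume $r>0$, since the case $r=0$ follows by letting $r$ decrease to $0$. Put $R^2=8(1+t)r^2$. The Gaussian kernel is positive definite, so there is a bounded Hilbert-valued map $\psi$ with
\[
\|\psi(x)-\psi(x')\|^2=1-e^{-\|f(x)-f(x')\|^2/R^2}.
\]
The images $X$ and $X'$ have correlation $\rho^2=t/(1+t)$. By Gebelein's inequality and the false reject hypothesis,
\[
\begin{aligned}
\E\|\psi(X)-\psi(X'')\|^2&\le(1+t)\,\E\|\psi(X)-\psi(X')\|^2\\
&\le(1+t)\Big(\frac{r^2}{R^2}+\frac1{8+8t}\Big)=\frac14.
\end{aligned}
\]
Fixing a suitable value of $X''$, we find $z\in\R^d$ with
\[
\Pr(\|f(X)-z\|>R)\le\frac1{4(1-e^{-1})}<\frac12.
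\]

By the usual volume bound, the closed ball of radius $R$ about $z$ can be partitioned into at most $(1+4R/r)^d\le(13\sqrt{1+t})^d$ sets of diameter at most $r$. By Cauchy--Schwarz, the independent points $f(X)$ and $f(X'')$ fall in the same set with probability at least $\frac14(13\sqrt{1+t})^{-d}$. Every such pair is accepted. \hfill$\square$

\end{document}
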